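# On the Inseparability of Classes under Linear Metrics at Vanishing Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much separation of classes a small cross-entropy loss can guarantee. Das and Chaudhuri bounded from below the probability that an inter-class distance exceeds an intra-class distance, after multiplying the features by a network dependent matrix. We allow the best possible matrix, chosen with full knowledge of the data. Our main result is that every nonzero matrix can be worse than chance by an absolute constant. For every large number $C$ of classes, we construct a dataset in dimension $O(\log C)$ which a linear classifier separates with a constant margin, and on which this probability is at most $1/2-\delta$ for every nonzero matrix. A variant has any prescribed distribution of the per-example loss. We also show that one matrix per class cannot guarantee more than $1/2+O(1/\log C)$. With one matrix per pair of classes, the optimal guarantee as the loss vanishes is exactly $2/3$.

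## 1 Introduction

Features learnt with a Softmax layer and the cross-entropy loss are often reused for tasks that depend on distances. The loss does not change if the features are transformed by an invertible matrix and the last layer is adjusted accordingly. So the natural hope is that a small loss makes the classes well separated after *some* linear map. Fisher's discriminant analysis and Mahalanobis metric learning [13] search for such a map.

Das and Chaudhuri [6] measure separability by the probability that a point is farther from a random point of another class than from a random point of its own class. Their Theorem 3 bounds this probability after multiplication by a matrix $A_c$, built from the last layer and the class $c$ of the first point. Their Theorem 4 treats the identity matrix. They assume a specific law for the per-example loss, a rigidity condition on the probabilities predicted for the wrong classes and, in Theorem 4, Gaussian weights. We ask how far such bounds can be improved by choosing better matrices, and whether they survive without the rigidity condition.

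Several works relate linear classification to metric learning [4,7]. In the other direction, there are classical configurations in which all inter-class distances are smaller than all intra-class distances [8,11]. These concern one fixed metric, and Theorem 1 below shows that a change of metric always beats chance for two separable classes. Arvanitakis, Chatziafratis and Luo [2] construct triplet constraints on which every embedding of too small a dimension has accuracy at most $1/2+\varepsilon$. Their constraints do not come from class labels, but like them we use a random instance and a VC bound. Our probability is also the accuracy of the nearest neighbour rule with one example from each of two classes. Beating chance from such a sample is the subject of [3].

We obtain four results. In **Theorem 1**, every pair of classes has its own matrix, and the optimal guarantee is $2/3$. In **Theorem 2**, every class has its own matrix, as in [6], and the guarantee falls to chance as $C$ grows. In **Theorem 3** (our main result), the matrix is shared, and every nonzero choice is worse than chance by an absolute constant. Lastly, **Theorem 4** shows that this constant cannot exceed $1/6$.

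We know of no earlier example of linearly separable classes on which every Mahalanobis distance is worse than chance.

## 2 Problem Description and Preliminaries

A *model* consists of probability distributions $P_1,\dots,P_C$ on $\mathbb R^n$, which describe the features of the $C$ classes, and a last layer with logits $a_j^Tx+b_j$. A point $x$ of class $c$ has loss
$$\ell=-\log\frac{\exp(a_c^Tx+b_c)}{\sum_j\exp(a_j^Tx+b_j)}.$$
Classes are equally likely, and $L=\mathbb E\,\ell$. The model *has loss law* $\mathcal L$ if $\ell\sim\mathcal L$ in every class. In [6], $\ell^{1/\beta}$ is exponentially distributed, and $A_c$ has rows $a_j-a_c$ for $j\ne c$. The rigidity condition there says that the ratios between the predicted probabilities of wrong classes are constant within each class.

A *random triplet* consists of a uniformly random ordered pair $c\neq c'$ and independent points $x_1,x_2\sim P_c$ and $x_3\sim P_{c'}$. For a matrix $M$, which may depend on $(c,c')$, let
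$$S^{>}(M)=\mathbb P\big(\|M(x_1-x_3)\|>\|M(x_1-x_2)\|\big).$$
Define $S^{\ge}(M)$ in the same way, with ties counted as successes. Upper bounds on these probabilities remain valid if the intra-class distance is multiplied by a factor $\gamma\geq1$, as in [6].

For $Q=M^TM$, write $Q(x)=x^TQx$ and
$$D_Q(x_1,x_2,x_3)=Q(x_1-x_3)-Q(x_1-x_2)=(x_2-x_3)^TQ(2x_1-x_2-x_3).$$
Let $\psi(z)=(2\pi)^{-1/2}\int_0^ze^{-t^2/2}dt$, with $\psi(\pm\infty)=\pm\frac12$. The letter $g$ always denotes a standard Gaussian vector.

We use the following known results.

* **Anderson [1].** If $E$ is convex and symmetric, then $\mathbb P(g+se\in E)$ is nonincreasing in $|s|$.
* **Carbery–Wright [5].** A nonzero polynomial $p$ of degree at most two satisfies $\mathbb P\big(|p(g)|\le s(\mathbb E\,p(g)^2)^{1/2}\big)=O(\sqrt s)$, uniformly in the dimension.
* **VC bound [12, Theorem 8.3.23].** For a class of events of VC dimension $d$ and $m$ i.i.d. samples, the expected largest difference between frequency and probability is $O(\sqrt{d/m})$.
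* **Bernstein.** Suppose a function is holomorphic and bounded by $B$ on $|z|<2s$. Then its Chebyshev coefficients on $[-s,s]$ are $O(B2^{-j})$. Conversely, a continuous function with geometrically decaying Chebyshev coefficients is analytic on $[-s,s]$.
* **Pringsheim.** A power series with nonnegative coefficients and finite radius of convergence $R$ is singular at the point $R$.

Our first lemma shows that a matrix acts on Gaussian triplets only through one scalar random variable.

**Lemma 1.** *Let $Q\succeq0$ have trace one, and let $V_Q=Q(g)/\|Qg\|$. Let $g_3$ be independent of $(g_1,g_2)$. Suppose that either $g_2=rg_1$ with $r=\pm1$, or $g_2$ is independent of $g_1$, in which case put $r=0$. For $u,v,w>0$ with $u\ne v$, let $D=D_Q(\sqrt u g_1,\sqrt v g_2,\sqrt w g_3)$ and*
$$\theta_r(u,v,w)=\frac{w-v+2r\sqrt{uv}}{2\sqrt{w(u+v-2r\sqrt{uv})+(1-r^2)uv}}.$$

*(a) We have $\mathbb P(D\ge0)=\frac12+\mathbb E\,\psi(V_Q\theta_r)$, and $\mathbb P(V_Q<t)\le t$ for all $t>0$.*

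*(b) If $\theta_r\ne0$, then $\mathbb P(|D|\le\kappa)\to0$ as $\kappa\to0$, uniformly in $n$ and $Q$.*

**Proof:** Call the three points $z_1,z_2,z_3$, and let $a$ and $b$ be the numerator and denominator of $\theta_r$. In each coordinate, $z_2-z_3$ and $2z_1-z_2-z_3$ have covariance $a$, and their covariance matrix has determinant $b^2$. Hence $D$ is distributed as $aQ(g)+b\,g^TQg'$, with $g'$ independent of $g$. Conditioning on $g$ gives the formula in (a).

Let $\lambda$ be the top eigenvalue of $Q$, with unit eigenvector $e$. Since $\|Qg\|^2\le\lambda Q(g)$, we get $V_Q^2\ge Q(g)/\lambda\ge(e^Tg)^2$. This gives the tail bound. Finally, $\mathbb E D=a$, so Carbery–Wright bounds the probability in (b) by $O(\sqrt{\kappa/|a|})$. ∎

## 3 Main Results

All remaining proofs are given in the supplementary material. We begin with a separate matrix for each pair of classes.

**Theorem 1.** *(a) In every model, the row vectors $M_{c,c'}=(a_c-a_{c'})^T$ satisfy*
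$$S^{>}(M)\ge\frac23-\frac{3L}{\log 2}.$$
*(b) For every $C\ge2$ and $\varepsilon>0$, there is a model with $L<\varepsilon$ such that $S^{\ge}(M)\le\frac23+\varepsilon$ for all nonzero matrices $M_{c,c'}$.*

For two classes, a small loss therefore yields a single metric that beats chance. Next we let the matrix depend only on the class of the first point, as $A_c$ does.

**Theorem 2.** *For every $C\ge2$ and every probability law $\mathcal L$ on $(0,\infty)$, there is a model in $\mathbb R^C$ with loss law $\mathcal L$ such that all nonzero matrices $M_1,\dots,M_C$ satisfy*
$$S^{\ge}(M)\le\frac12+O\Big(\frac1{\log C}\Big).$$
*The implied constant is absolute, and the bound also holds conditionally on each class $c$.*

We now come to our main theorem, in which one matrix serves all classes.

**Theorem 3.** *There are absolute constants $\delta,\eta_0>0$ and $N,C_0$ such that the following hold for every $C\ge C_0$, in a dimension $n=O(\log C)$.*

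*(a) There are a dataset in the unit ball of $\mathbb R^n$, with $N$ points per class, and vectors $a_1,\dots,a_C$ in the unit ball, with two properties. First, $(a_c-a_j)^Tx\ge\eta_0$ whenever $x$ has class $c$ and $j\neq c$. Second,*
$$S^{\ge}(M)\le\frac12-\delta\quad\text{for every nonzero matrix }M.\tag{1}$$

*(b) For every probability law $\mathcal L$ on $(0,\infty)$, there is a model in $\mathbb R^n$ with loss law $\mathcal L$ which satisfies (1).*

In (a), scaling up the last layer drives the loss to zero. Nevertheless, under every linear metric, the intra-class distance is the larger one in a strict majority of triplets. If ties are broken by a fair coin, the unique best matrix is $M=0$.

This effect cannot be seen in averages. If $\mu_c$ is the mean of class $c$, then $\mathbb E D_Q=\mathbb E\,Q(\mu_c-\mu_{c'})\ge0$ for every dataset. Theorem 3 makes the median of $D_Q$ negative for all $Q$ at once.

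The last layer can also be prescribed.

**Corollary 1.** *Fix any last layer, on a feature space of any dimension, for which $A_c$ has rank $C-1$. The models in Theorem 2 and Theorem 3(b) can be realized with this last layer, with the same loss law and the same upper bounds on $S^>$.*

A Gaussian $A_c$ with at least $C-1$ columns has this rank almost surely. So for large $C$, the loss law and the Gaussian weights of [6] do not guarantee even chance-level separation under any shared matrix, however small $L$ is. The rigidity condition cannot simply be dropped.

We next limit the size of $\delta$.

**Theorem 4.** *If the classes have finite and pairwise disjoint supports, then some single matrix $M$ of rank one satisfies $S^>(M)\ge1/3$.*

**Scope of the results:** Our $\delta$ comes from a compactness argument, and we have no numerical value for it. For large $C$, the worst case of $\sup_M S^>(M)$ over separable datasets is thus located only in $[1/3,1/2-\delta]$. We do not know whether the rate $1/\log C$ in Theorem 2 is optimal. Our models are constructed directly, and we do not claim that a particular training algorithm produces them.

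## 4 Conclusions

We have shown that a vanishing cross-entropy loss, even with a constant margin, is compatible with every linear metric being worse than chance. Linearity is essential here. If the three points of a triplet have loss below $\log(4/3)$, their Softmax outputs are within $\sqrt2/4$ of the corresponding basis vectors. So distances between Softmax outputs order a random triplet correctly with probability at least $1-3L/\log(4/3)$. It would be interesting to find the least $C$ for which every nonzero matrix can be worse than chance, and to decide whether general norms do better than matrices.

## 5 Supplementary Material

### 5.1 Proof of Theorem 1

We use the inequality behind Lehmann's two-sample test [9]. Continuous distribution functions $F,G$ satisfy
$$\int FG\,d(F+G)\le\int\frac{(F+G)^2}4\,d(F+G)=\frac23.\tag{2}$$

(a) Let $f$ be logit $c$ minus logit $c'$, and let $f_i=f(x_i)$. A point whose own logit is not strictly the largest has loss at least $\log2$. So $f_1,f_2>0>f_3$, except with probability at most $3L/\log2$.

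With these signs, a failure $|f_1-f_2|\ge f_1+|f_3|$ forces $|f_2|>\max(|f_1|,|f_3|)$. Let $F,G$ be the distribution functions of $|f|$ under $P_c,P_{c'}$. Make them continuous by opening each atom into an interval, which preserves strict inequalities. The last event then has probability at most $\int FG\,dF$. By (2), its average over the two orders of $\{c,c'\}$ is at most $1/3$.

(b) Let a point of class $c$ be $\Lambda^J(e_c+\xi)\in\mathbb R^C$, where $\Lambda>1$. Here $J$ is uniform on $\{1,\dots,K\}$, and $\xi$ is independent and uniform in the ball of radius $1/4$. With logits $\lambda x$, the loss tends to zero as $\lambda\to\infty$.

Scale $M=M_{c,c'}$ to operator norm one, and let $w$ be a top right singular vector. With probability at least $1/3-1/K$ we have $J_2>\max(J_1,J_3)$. In that case
$$\|M(x_1-x_3)\|\le4\Lambda^{J_2-1},\qquad \|M(x_1-x_2)\|\ge\Lambda^{J_2}\big(|w^T(e_c+\xi_2)|-2/\Lambda\big).$$
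The triplet then fails unless $|w^T(e_c+\xi_2)|\le6/\Lambda$. This has probability $O_C(1/\Lambda)$, uniformly in $w$. Taking $K$ and $\Lambda$ large finishes the proof. ∎

### 5.2 Proof of Theorem 2

We may assume that $C$ is large. Put $\tau=C^{1/16}$, $T=C^{1/8}$ and $K=\lfloor\log_4\tau\rfloor$.

**The model.** The logits are $\lambda x$. To generate a point of class $c$, draw independently a Gaussian vector $g$, a uniform $t\in\{4\tau,4^2\tau,\dots,4^K\tau\}$, a uniform index $j\ne c$, and $\ell\sim\mathcal L$. Note that $4\tau\le t\le T$.

If $\|g\|_\infty\le\tau$, the loss of $te_c+g+se_j$ increases continuously in $s$. It is at most $Ce^{-2\lambda\tau}$ at $s=0$ and at least $2\lambda\tau$ at $s=2T$. Choose $\lambda$ so that $\ell$ lies between these two numbers with probability at least $1-1/C$.

When both conditions hold, call the draw *regular*, and let $x=te_c+g+se_j$ with the $s\in[0,2T]$ that gives loss $\ell$. Otherwise, let $x$ be the multiple of $e_c$ with loss $\ell$. The loss law is exactly $\mathcal L$, and a draw is irregular with probability $O(1/C)$.

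**An idealized triplet.** Fix $c$, and scale $Q=M_c^TM_c$ to Frobenius norm one. Put
$$X=t_1e_c+g_1-g_3,\qquad Y=(t_1-t_2)e_c+g_1-g_2,\qquad D_0=Q(X)-Q(Y).$$
Let $\rho=2-\sqrt3$, $U=X-\rho Y$ and $W=Y-\rho X$. Then $(1-\rho^2)D_0=Q(U)-Q(W)$. Given $t_1,t_2$, the cross-covariance of $U$ and $W$ is $(1+\rho^2-4\rho)I=0$. So they are independent Gaussian vectors with the same isotropic covariance. Their means are
$$\big((1-\rho)t_1+\rho t_2\big)e_c\quad\text{and}\quad\big((1-\rho)t_1-t_2\big)e_c.$$

Take two possible values $t'<t$. Then $t'\le t/4<\rho t$. Using $\rho(2-\rho)=1-2\rho$, we obtain
$$(1-\rho)t+\rho t'\le t-(1-\rho)t',\qquad (1-\rho)t-t'\ge(1-\rho)t'+\rho t.$$
All four quantities are positive. Apply Anderson's inequality to the sublevel sets of $Q$. It shows that $Q(U)$ given $(t_1,t_2)=(t,t')$ is stochastically at most $Q(W)$ given $(t',t)$. Likewise, $Q(W)$ given $(t,t')$ is stochastically at least $Q(U)$ given $(t',t)$. Hence
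$$\mathbb P(D_0>0\mid t,t')\le\mathbb P(D_0<0\mid t',t).$$
Since $\mathbb P(t_1=t_2)=1/K$, it follows that $\mathbb P(D_0>0)\le\frac12+\frac1{2K}$.

Because $\|Q\|_F=1$, the conditional variance of $Q(U)-Q(W)$ is at least an absolute constant. So Carbery–Wright gives $\mathbb P(|D_0|\le C^{-1/6})=O(C^{-1/12})$.

**The actual triplet.** For regular draws, $x_1-x_3$ and $x_1-x_2$ differ from $X$ and $Y$ by terms $se_k$, with $|s|\le2T$ and $k\in\{c',j_1,j_2,j_3\}$. Summing over these four indices,
$$|D_Q(x_1,x_2,x_3)-D_0|\le O(1)\sum_k\Big(T^2\|Qe_k\|+T\sum_{i=1}^3|g_i^TQe_k|\Big).$$
Each index is independent of the $g_i$ and takes any given value with probability at most $1/(C-1)$. Thus $\mathbb E\|Qe_k\|^2\le1/(C-1)$, and the right side has mean $O(T^2/\sqrt C)=O(C^{-1/4})$. It exceeds $C^{-1/6}$ with probability $O(C^{-1/12})$. Altogether,
$$\mathbb P(D_Q\ge0\mid c)\le\frac12+\frac1{2K}+O(C^{-1/12}).\qquad∎$$

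### 5.3 Proof of Theorem 3

The classes will be Gaussian samples whose scale distributions differ slightly. The second-order effect of these differences is a quadratic form, which we must make negative for every $Q$ and in every dimension.

Call a signed measure $\nu$ on $(0,\infty)$ *balanced* if it has a continuous, compactly supported density and total mass zero. The key step is the following lemma.

**Lemma 2.** *Let $\mu$ be a nonzero measure on $(0,\infty)$ of mass at most one, and let $\Psi(\theta)=\int\psi(V\theta)\,d\mu(V)$. There is a balanced $\nu$ such that*
$$\iint\Psi\Big(\frac{1-v}{2\sqrt{uv+u+v}}\Big)\,d\nu(u)\,d\nu(v)<0.$$

We first derive the theorem, and prove Lemma 2 at the end of this subsection.

**Step 1: One family of perturbations for all matrices.** Let $\mathcal M$ be the set of probability measures on $[0,\infty]$ with $\mu([0,t))\le t$ for all $t>0$. It is convex and weakly compact. By Lemma 1, it contains the law of every $V_Q$.

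Let $\nu_0$ be the uniform probability measure on $[1/2,2/3]$. With all $\theta_r$ evaluated at $(u,v,1)$, define
$$f_\nu(V)=\iint\psi(V\theta_0)\,d\nu\,d\nu\quad(\nu\text{ balanced}),$$
$$f_*(V)=\iint\Big[\tfrac12\psi(V\theta_1)+\tfrac12\psi(V\theta_{-1})-\psi(V\theta_0)\Big]d\nu_0\,d\nu_0.$$
These functions are continuous on $[0,\infty]$ by dominated convergence. The sign of $\theta_0$ does not depend on $u$, so $f_\nu(\infty)=0$. On the support of $\nu_0\otimes\nu_0$ we have $\theta_1,\theta_0>0>\theta_{-1}$, so $f_*(\infty)=-1/2$.

Every $\mu\in\mathcal M$ gives a negative integral to one of these functions. For $\mu=\delta_\infty$, use $f_*$. Otherwise, note that $\mu(\{0\})=0$ and apply Lemma 2 to the restriction of $\mu$ to $(0,\infty)$.

By compactness, finitely many of the functions suffice. As $\mu$ varies, their vectors of integrals form a compact convex set disjoint from the closed nonnegative orthant. A separating hyperplane gives a nonnegative combination whose integral is at most $-1$ throughout $\mathcal M$. Since $f_{s\nu}=s^2f_\nu$, we obtain $\alpha\ge0$ and balanced $\nu_1,\dots,\nu_m$ with
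$$f=\alpha^2f_*+\sum_{i=1}^mf_{\nu_i},\qquad \mathbb E f(V_Q)\le-1\quad\text{for all }n\text{ and }Q.\tag{3}$$

**Step 2: A random class.** Let $\omega=\alpha\nu_0+\sum_{i\geq1}|\nu_i|$, with total mass $\Omega$. For small $\varepsilon>0$, put
$$\pi=(1-\varepsilon\Omega)\,\mathrm{Unif}[1,1+\varepsilon]+\varepsilon\omega.$$
Generate points $z_1,\dots,z_N\in\mathbb R^n$ from independent Gaussian vectors $g_*,g_1,\dots,g_N$ as follows. First choose a uniform type $i\in\{0,\dots,m\}$.

* If $i\ge1$, choose one fair sign for the whole class. Draw $u_1,\dots,u_N$ independently from $\pi\pm\varepsilon\nu_i$, and let $z_k=\sqrt{u_k}\,g_k$.
* If $i=0$, treat each $k$ independently. With probability $\varepsilon\alpha$, draw $u_k\sim\nu_0$ and let $z_k=\pm\sqrt{u_k}\,g_*$, with a fresh fair sign. Otherwise draw $u_k$ from $(\pi-\varepsilon\alpha\nu_0)/(1-\varepsilon\alpha)$, and let $z_k=\sqrt{u_k}\,g_k$.

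All the $u_k$ are at most a constant $B$.

Consider two points with distinct indices in this class, and a third point from an independent copy. Given the scalar choices, they are as in Lemma 1. The parameter $w$ has law $\pi$. Independently, $(u,v,r)$ has law
$$\pi\otimes\pi\otimes\delta_0+\frac{\varepsilon^2}{m+1}\Big[\sum_{i=1}^m\nu_i\otimes\nu_i\otimes\delta_0+\alpha^2\nu_0\otimes\nu_0\otimes\big(\tfrac12\delta_1+\tfrac12\delta_{-1}-\delta_0\big)\Big].$$
The first term contributes nothing to $\mathbb E\,\psi(V_Q\theta_r)$, because exchanging $v$ and $w$ negates $\theta_0$. Let $f^w$ be defined like $f$, with $(u,v,1)$ replaced by $(u,v,w)$. Then
$$\mathbb P(D_Q\ge0)=\frac12+\frac{\varepsilon^2}{m+1}\int\mathbb Ef^w(V_Q)\,d\pi(w).\tag{4}$$

If $\theta'\to\theta\ne0$, then $\sup_V|\psi(V\theta')-\psi(V\theta)|\to0$. Also, $\theta_r(u,v,1)$ is finite and nonzero for almost all $(u,v)$. So the uniformly bounded functions $f^w$ converge uniformly to $f$ as $w\to1$. By (3), we can fix $\varepsilon$ so that the integral in (4) is at most $-1/2$ for all $n$ and $Q$.

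Put $\delta=\varepsilon^2/(12(m+1))$, so that (4) is at most $\frac12-6\delta$. Almost surely $u\ne v$ and $\theta_r\ne0$. By Lemma 1(b) and dominated convergence, there is $\kappa>0$ with $\mathbb P(|D_Q|\le\kappa)\le\delta$ for all $n$ and all $Q$ of trace one.

Take $N=\lceil1/\delta\rceil$, so that two random indices coincide with probability at most $\delta$. For independent uniform indices $i,j,k$ and an independent copy $z'$ of the class, we conclude that
$$\mathbb P\big(D_Q(z_i,z_j,z'_k)\ge-\kappa\big)\le\tfrac12-4\delta\qquad(Q\succeq0,\ \operatorname{tr}Q=1).\tag{5}$$
None of $\delta,\kappa,N,B$ depends on $n$.

**Step 3: Many classes.** Fix $\eta>0$ with $144(\sqrt B\eta+\eta^2)\le\kappa\delta$. Let $n=\lceil K\log C\rceil$ for a large constant $K$. Draw $C$ independent classes $(z_{c,i})_{i\le N}$ and independent standard Gaussian vectors $h_1,\dots,h_C$. As $C\to\infty$, the following hold with probability tending to one.

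1. For every $Q\succeq0$ of trace one, the fraction of triplets $(z_{c,i},z_{c,j},z_{c',k})$ with $D_Q\ge-\kappa$ is at most $\frac12-3\delta$.
2. We have $\frac1C\sum_ch_ch_c^T\preceq2I$ and $\frac1{CN}\sum_{c,i}z_{c,i}z_{c,i}^T\preceq2BI$.
3. For all $c,i,j$, we have $|h_j^Tz_{c,i}|\le\eta n/10$, $\ |h_j^Th_c-n\mathbf 1_{j=c}|\le n/10$ and $\|z_{c,i}\|^2\le2Bn$.

For item 1, fix $(i,j,k)$. The fraction over ordered pairs $(c,c')$ is the average, over permutations of the classes, of the fraction over $\lfloor C/2\rfloor$ disjoint consecutive pairs. Disjoint pairs give i.i.d. triplets. Since $D_Q$ is linear in $Q$, the events $\{D_Q\ge-\kappa\}$ have VC dimension at most $n^2+1$. So the expected supremum of the deviation is $O(n/\sqrt C)$, and this bound survives averaging over permutations and over $(i,j,k)$. Now use (5) and Markov's inequality.

In item 2, the two matrices have means at most $I$ and $BI$, and expected squared Frobenius deviation $O(n^2/C)$.

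Item 3 consists of $O(C^2)$ events. Each fails with probability at most $2e^{-c_0n}$, by Bernstein's inequality for sums of independent subexponential variables. Here $c_0>0$ depends only on $\eta$ and $B$, so a large $K$ suffices.

Fix an outcome satisfying all three items.

**Step 4: Stability.** Move each point of class $c$ by an arbitrary vector $sh_c+s'h_{c+1}$ with $s,s'\in[0,\eta]$, where class indices are taken modulo $C$. Fix $Q$ of trace one, and write $\|x\|_Q=\sqrt{Q(x)}$. For a triplet $z_1,z_2,z_3$ with classes $c_1,c_2,c_3$, put
$$X=\sum_{i=1}^3\|z_i\|_Q,\qquad Y=\eta\sum_{i=1}^3\big(\|h_{c_i}\|_Q+\|h_{c_i+1}\|_Q\big).$$
The moves change $D_Q$ by at most $4XY+2Y^2$. By item 2, the averages of $X^2$ and $Y^2$ over triplets are at most $18B$ and $72\eta^2$. So the average of $4XY+2Y^2$ is at most $144(\sqrt B\eta+\eta^2)\le\kappa\delta$.

By Markov's inequality and item 1, at most a fraction $\frac12-2\delta$ of the triplets can reach $D_Q\ge0$ under any such moves.

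**Step 5: The last layer.** For (a), take $x_{c,i}=z_{c,i}+\eta h_c$. Step 4 gives (1). By item 3, $(h_c-h_j)^Tx_{c,i}\ge0.6\eta n$ for $j\ne c$, while $\|h_j\|$ and $\|x_{c,i}\|$ are $O(\sqrt n)$. Rescaling proves (a).

For (b), take logits $\lambda h_j^Tx/n$, and consider
$$x_{c,i}(t)=z_{c,i}+(\eta-t)h_c+th_{c+1},\qquad t\in\mathbb R.$$
Its loss is positive and convex in $t$. Item 3 gives $(h_c-h_j)^T(h_c-h_{c+1})>0$ for all $j\ne c$. So the loss tends to $0$ as $t\to-\infty$ and to $\infty$ as $t\to\infty$. It is therefore an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

Let $P_c$ be the law of $x_{c,i}(t)$, where $i$ is uniform and $t$ is chosen so that the loss equals an independent sample from $\mathcal L$. The loss is at most $Ce^{-0.6\lambda\eta}$ at $t=0$ and at least $0.6\lambda\eta$ at $t=\eta$. For large $\lambda$, we thus have $t\in[0,\eta]$ with probability at least $1-\delta/3$. Step 4 now gives (1). This proves Theorem 3, given Lemma 2. ∎

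**Proof of Lemma 2.** We show that positivity of the form would force $\Psi$ to be analytic on a disc of radius greater than $1/2$, and then rule this out. The idea that positive definiteness propagates analyticity comes from the theory of analytic characteristic functions [10, Chapter 7].

Let $k(u,v)$ be the kernel in the statement, and suppose the lemma is false. By mollification, $\iint k\,d\nu\,d\nu\ge0$ for every compactly supported finite signed measure $\nu$ of mass zero. So $k(u,v)+k(v,u)$ defines a positive semidefinite symmetric form on these measures.

Apply Cauchy–Schwarz to $\nu$ and $\delta_a-\delta_b$, using $|k|\le1/2$. Then let $a\to0$ and $b\to\infty$. The function $k(b,v)+k(v,b)$ tends to a constant, which $\nu$ annihilates. We get
$$\Big(\int H\,d\nu\Big)^2\le8\iint k\,d\nu\,d\nu,\qquad H(v)=\Psi\Big(\frac{1-v}{2\sqrt v}\Big)+\Psi\Big(\frac1{2\sqrt v}\Big).\tag{6}$$

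Substitute $u=e^{-2\operatorname{arsinh}\sigma}$ and $v=e^{-2\operatorname{arsinh}\tau}$. In the new variables,
$$H=\Psi(\tau)+\Psi\big(\tfrac12e^{\operatorname{arsinh}\tau}\big),\qquad k=\Psi\big(\tau q(\sigma,\tau)\big),\qquad q=(1+Z)^{-1/2},$$
where
$$Z=u(1+1/v)=2e^\zeta,\qquad \zeta=-2\operatorname{arsinh}\sigma+\operatorname{arsinh}\tau+\tfrac12\log(1+\tau^2).$$

For complex $|\sigma|,|\tau|\le1/2$, bounding the power series termwise gives
$$|\zeta|\le3\arcsin\tfrac12+\tfrac12\log\tfrac43<\tfrac\pi2+0.15.$$
Hence $|Z|>0.35$ and $\cos\arg Z>-0.15$, so that
$$|1+Z|^2=1+|Z|\big(|Z|+2\cos\arg Z\big)>1.$$
Also, $1+Z$ avoids the negative axis. Thus $q$ is holomorphic near this closed bidisc, $|q|<1$ on it, and $q(0,0)=1/\sqrt3$.

The function $\psi$ is bounded on the double sector $|\arg(\pm z)|<\pi/5$, as one sees by integrating along rays. So $\Psi$ is bounded and holomorphic there. Since $|\operatorname{arsinh}\tau|\le\pi/6$, the second term of $H$ is holomorphic near the disc $|\tau|\le1/2$.

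*Claim 1: $\Psi$ is analytic at $0$.* Choose $0<s<1/4$ so that $|\arg q|<\pi/5$ for $|\sigma|,|\tau|\le2s$. For $j\ge1$, let $\nu$ be the image of $\cos(jt)\,dt$ on $[0,\pi]$ under $\tau=s\cos t$. This measure has mass zero and extracts the $j$-th Chebyshev coefficient, up to a constant factor.

For real $\tau\in[-s,s]$, the function $\sigma\mapsto k$ is holomorphic on $|\sigma|<2s$, with a bound independent of $\tau$. Integrating first in $\sigma$, Bernstein's theorem gives $\iint k\,d\nu\,d\nu=O(2^{-j})$. By (6), the Chebyshev coefficients of $H$ are $O(2^{-j/2})$. So $H$ is analytic at $0$, and hence so is $\Psi$.

*Claim 2: The Taylor series of $\Psi$ at $0$ has radius $R>1/2$.* Suppose that $R\le1/2$. Then $|\tau q|<R$ on the closed bidisc of radius $R$. By compactness, there is $R'>R$ such that $k$ extends holomorphically to a neighbourhood of the closed bidisc of radius $R'$. We may also assume that the second term of $H$ is holomorphic on $|\tau|<R'$.

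By Cauchy's estimate, the coefficient $k_{jj}$ of $\sigma^j\tau^j$ is $O(R'^{-2j})$. Apply (6) to the $j$-th divided difference at $0$, for $j\geq1$, and let the step tend to zero. The $j$-th Taylor coefficient of $H$ then satisfies $H_j^2\le8k_{jj}$. So the series of $H$, and therefore that of $\Psi$, has radius at least $R'$. This is a contradiction.

*Conclusion.* Return to the variables $u,v$, replace them by $\lambda u,\lambda v$, and let $\lambda\to\infty$. The kernel tends to $-\Psi(\frac12\sqrt{v/u})$, and its form remains nonnegative. Put $u=e^{2\xi}$ and $v=e^{2\xi'}$. The symmetrized limit kernel is $\chi(\xi-\xi')$, where
$$\chi(t)=-\Psi(e^t/2)-\Psi(e^{-t}/2).$$
Testing with divided differences gives $(-1)^j\chi^{(2j)}(0)\ge0$ for all $j\ge1$.

The Taylor series of $\Psi$ agrees with $\Psi$ on $(-R,R)$, since $\Psi$ is real analytic. Use it to define
$$G(y)=-\Psi(e^{iy}/2)-\Psi(e^{-iy}/2).$$
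By Claim 2, $G$ is holomorphic near the whole real axis. Near $0$ it equals $\chi(iy)$, and $\chi$ is even. So all Taylor coefficients of $G-G(0)$ at $0$ are nonnegative. By Pringsheim's theorem, this series has infinite radius, and so $G$ is nondecreasing on $[0,\infty)$.

But $\Psi$ is odd and $\Psi(1/2)>0$, which gives
$$G(\pi)=2\Psi(1/2)>-2\Psi(1/2)=G(2\pi).$$
This contradiction proves Lemma 2. ∎

### 5.4 Proof of Corollary 1

By the rank condition, the prescribed last layer maps features onto all vectors of logit differences in $\mathbb R^{C-1}$. Take an affine right inverse, and compose it with the logit differences of our model. This gives an affine map $x\mapsto Tx+t_0$ of the features which preserves all Softmax outputs, and hence the loss law.

A matrix $M$ on the new features acts as $MT$ on the old ones. If $MT\ne0$, the earlier bound applies. If $MT=0$, the strict inequality never holds. For Theorem 2, apply this argument separately to each class $c$. ∎

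### 5.5 Proof of Theorem 4

Choose a linear functional that is injective on the union of the supports, and identify points with their images. Suppose that $x_3$ does not lie between $x_1$ and $x_2$. Then at least one of the triplets $(x_1,x_2,x_3)$ and $(x_2,x_1,x_3)$ succeeds strictly. Hence $S^>\ge(1-p)/2$, where $p$ is the probability that $x_3$ lies between the other two points.

Spread the atoms over small disjoint intervals, which does not change $p$. Let $F,G$ be the resulting distribution functions of two classes. Summed over the two orders of this pair, the probability of lying between equals
$$2\int F(1-F)\,dG+2\int G(1-G)\,dF=4\int FG\,d(F+G)-2\le\frac23,$$
by integration by parts and (2). Thus $p\le1/3$ and $S^>\ge1/3$. ∎
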